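# Estimating the nonlinearity in infinite-memory Wiener systems without asymptotic bias and at the minimax rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Wiener system with a summable impulse response and a Lipschitz characteristic is driven by an i.i.d. input with an unknown density and observed in i.i.d. noise. Input and noise have finite variance. We estimate the steady-state response to any input level at which the density is continuous and positive. A nondegeneracy condition is needed, which can fail only if the characteristic is locally constant at the point of interest. The estimate is consistent. If the characteristic has local smoothness $s\ge1$ and the absolute tail sums of the impulse response are $O(p^{-\gamma})$, the estimate tuned to $s$ and $\gamma$ has error $O(n^{-\beta/(2\beta+1)})$ in probability, where $\beta=\min(s,\gamma)$. A matching minimax lower bound is proved for Gaussian noise and levels other than the input mean.**

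***Index Terms*—Minimax rate, nonparametric identification, single-index model, system identification, Wiener system.**

## I. INTRODUCTION

The signal joining the two parts of a Wiener system is not measured, so the nonlinear characteristic must be estimated without knowing its argument. Parametric methods assume a known form of the characteristic, [1], [2]. The classical nonparametric ones need a Gaussian input and recover its inverse, [3], [4]. For other densities, finite memory is treated in [5], and the linear part of an infinite-memory system in [6]. Consistent estimates of the characteristic for exponentially decaying impulse responses are given in [7], [8]. They use the rare moments at which a long run of inputs stays near one level.

Our starting point is Greblicki's theorem [9, Theorem 1]. It shows that a product-kernel estimate built on $p$ past inputs converges wherever the input density is continuous and positive. The limit is biased. It is approached at the rate $n^{-2/(p+4)}$ when the characteristic and the density have two bounded derivatives. Reducing the bias thus destroys the rate.

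Related results concern single-index regression with independent observations. In a fixed dimension, the one-dimensional $L^2$ rate is attained in [10]. The pointwise rate over a full Hölder class, which includes nearly constant links, has an extra logarithm, [11]. For an infinite-dimensional index, a polynomial prediction rate is obtained in [12], with no claim of optimality.

We remove the bias at the points considered in [9], for any summable impulse response and under one nondegeneracy condition. The price of using $p$ lags drops from $(nh^p)^{-1/2}$ to $(nh)^{-1/2}+\sqrt{p/n}$, where $h$ is the bandwidth. For the state-space systems of [9], this gives the rate $n^{-1/3}$ for a Lipschitz characteristic and $n^{-2/5}$ for one with two bounded derivatives. The density need not be differentiable. For polynomially decaying memory we find the exact minimax rate at levels other than the input mean.

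Several ingredients are borrowed: testing residuals against indicators, [13], [14], estimating an average derivative by integration by parts, [15], inverse density weighting, [16], thresholding, [17], and local polynomial fitting, [18].

## II. THE PROBLEM

We observe $(U_t,Y_t)$, $t=1,\dots,n$, where

$$V_t=\sum_{j\ge1}k_jU_{t-j},\qquad Y_t=m(V_t)+Z_t .$$

The inputs are i.i.d. with an unknown density $f$, mean $\nu$, and finite variance $\sigma_U^2$. The disturbances are i.i.d., independent of the input, with zero mean and finite variance $\sigma_Z^2$. The characteristic $m$ is Lipschitz with an unknown constant $\alpha_m$. The impulse response $k$ is nonzero and absolutely summable. We write

$$\lambda=\sum_jk_j,\qquad \varepsilon_p=\sum_{j>p}|k_j| .$$

Our target is $m(\lambda u)$, the steady-state response to the constant input $u$. It is the limit, as $p\to\infty$, of the quantities recovered in [9]. It does not change when a factor is moved from one subsystem to the other. We therefore set $k_r=1$, where $r$ is the first lag with a nonzero coefficient. This lag is unknown. Put $\zeta_t=V_t-U_{t-r}$.

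Let $\mathcal D$ be the open set of points near which $f$ lies between two positive constants. It contains every continuity point of $f$ at which $f>0$. We assume throughout that

$$P\{m'(V_t)\ne0,\ U_{t-r}\in\mathcal D\}>0. \tag{1}$$

The derivative exists almost surely, since $V_t$ has a density. If $f$ is continuous almost everywhere, (1) says only that $m'(V_t)$ is not almost surely zero.

We call a point $x$ *accessible* if $P\{x-\zeta_t\in\mathcal D\}>0$. For $u\in\mathcal D$, the point $\lambda u$ is accessible. Indeed,

$$(\lambda-1)u-\zeta_t=\sum_{j>r}k_j(u-U_{t-j}).$$

Any finite number of inputs are all close to $u$ with positive probability, while the rest of the series is independent of them and small in mean. Hence $(\lambda-1)u$ is in the support of $\zeta_t$.

Suppose that (1) fails, and let $J\subset\mathcal D$ be an interval around $u$. By Fubini's theorem and continuity, $m$ is constant on $J+z$ for every $z$ in that support. Thus (1) can fail only if $m$ is constant near $\lambda u$.

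We say that $m$ has smoothness $s\ge1$ at $x$ if, for some $H$ and some polynomial $P$ of degree less than $s$,

$$|m(x+y)-P(y)|\le H|y|^s\quad\text{for }|y|\le1. \tag{2}$$

For $s=1$ this always holds.

To state uniform bounds, we fix $f$, the noise distribution, $r$, and $\alpha_m$. A *compact family* is a set of systems $(m,k)$ satisfying the standing assumptions, including (1), that is sequentially compact under pointwise convergence of $m$ and $\ell^1$ convergence of $k$.

## III. THE ESTIMATE

### A. Algorithm

We select integers $p=p_n$ and numbers $h=h_n$ with

$$p\to\infty,\quad p/n\to0,\quad h\to0,\quad h\ge n^{-1/2}. \tag{3}$$

Let $N=\lfloor n/6\rfloor$, $M=\lceil\sqrt n\rceil$, $L=\lceil\log n\rceil$, and $\tau_n=L^2/\sqrt n$. We take $n$ so large that $p,L\le N$. Put $\tilde Y_t=\arctan Y_t$, and let $\langle\cdot\rangle$ denote the average over $N<t\le2N$. Undefined expressions are set to zero.

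The inputs $U_{2N+1},\dots,U_{4N}$ are called *auxiliary*. From them we compute the mean $\bar U$, the histogram $\hat f$ with bins of width $1/M$, and the sample version $\hat\kappa$ of $\kappa=\operatorname{cov}(U_t,\arctan U_t)>0$. We also group them into $N$ disjoint pairs.

A *test* is a triple $(a,\chi,J)$. Here $a$ is a finite, possibly empty, rational vector, $\chi$ is the indicator of a lower-left quadrant with a rational corner, and $J$ is a compact interval with distinct rational ends. Fix a list $(a_l,\chi_l,J_l)$, $l\ge1$, in which every test occurs infinitely often and $a_l$ has at most $l$ coordinates. For a set $I$ of lags, let

$$w^I_{l,t}=\prod_{j\notin I}1\{U_{t-j}\le a_{l,j}\},$$

where $j$ runs over the coordinates of $a_l$.

*Step 1: impulse response.* By independence, the regression of $\tilde Y_tw_{l,t}^{\{i,j\}}$ on $(U_{t-i},U_{t-j})$ depends only on $k_iU_{t-i}+k_jU_{t-j}$. Each coefficient can therefore be found by a search over one angle.

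Let $e(\phi)=(\cos\phi,\sin\phi)$. Divide the plane into $M$ strips according to which of $M$ equal parts of $(-\pi/2,\pi/2)$ contains $\arctan(e(\phi)\cdot x)$. Let $\hat\Pi_\phi\chi(x)$ be the average of $\chi$ over the auxiliary pairs in the strip containing $x$. For $i<j\le p$, define

$$\hat A_{ij}(\phi)=\max_{l\le L}\left|\left\langle\tilde Y_t\,w^{\{i,j\}}_{l,t}\,(\chi_l-\hat\Pi_\phi\chi_l)(U_{t-i},U_{t-j})\right\rangle\right| .$$

Let $\hat r$ be the least $i$ with $\hat A_{i,i+1}(\pi/2)>n^{-1/4}$, or $1$ if there is none. For $\hat r<j\le p$, let $\hat\phi_j$ be the least minimizer of $\hat A_{\hat rj}$ over the grid $\Phi=\{\pi q/(2M):q=1-M,\dots,M\}$. Put $\tilde k_j=\tan\hat\phi_j$, $\tilde k_{\hat r}=1$, and $\tilde k_j=0$ for the remaining $j$. Finally, let

$$\hat k_j=\tilde k_j1\{|\tilde k_j|>L\tau_n\}.$$

*Step 2: gain.* Errors of the $\tilde k_j$ may accumulate in their sum. We therefore estimate the small coefficients again, by correlation.

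For $J_l=[x_1,x_2]$, put $K_l(x)=(x-x_1)_+^3(x_2-x)_+^3$ and

$$\hat d_l=-\left\langle\tilde Y_t\,w^{\{\hat r\}}_{l,t}\,(K_l'/\hat f)(U_{t-\hat r})\right\rangle .$$

Let $\hat l$ be the first $l\le L$ for which $\hat f\ge1/l$ on $J_l$ and $|\hat d_l|\ge1/l$. With $l=\hat l$, define

$$\xi_t=\tilde Y_t\,w^{\{\hat r\}}_{l,t}\,(K_l/\hat f)(U_{t-\hat r}),\qquad \hat R_j=\big\langle(\xi_t-\langle\xi\rangle)\arctan U_{t-j}\big\rangle. \tag{4}$$

Let $S$ consist of those $j\le p$ for which $j\le L$ or $|\tilde k_j|>n^{-1/4}$, and let $S^c=\{1,\dots,p\}\setminus S$. Put

$$\hat\lambda=\sum_{j\in S}\tilde k_j+\frac1{\hat\kappa\,\hat d_{\hat l}}\sum_{j\in S^c}\hat R_j .$$

*Step 3: characteristic.* Let $\hat V_t=\sum_{j\le p}\hat k_j(U_{t-j}-\bar U)$. Define $\hat\mu(v)=\hat P(0)$, where $\hat P$ minimizes

$$\sum_{t=5N+1}^{6N}\frac{1\{|\hat V_t-v|\le h\}}{1+\hat f(U_{t-\hat r})}\,\big(Y_t-P(\hat V_t-v)\big)^2$$

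over polynomials of degree less than $s$. The denominator protects against unbounded densities. Our estimate of $m(\lambda u)$ is

$$\hat m(u)=\hat\mu\big(\hat\lambda(u-\bar U)\big).$$

The number of operations is polynomial in $n$.

### B. Convergence

Denote

$$\theta(x)=\sum_j\min(k_j^2,x^2),\qquad \delta_n=L^3\left[\sqrt{\theta(n^{-1/2})}+\theta(n^{-1/4})\right].$$

Since $x^2\le\theta(x)\le x\|k\|_1$ for $0<x\le1$, we have $L\tau_n\le\delta_n=O(L^3n^{-1/4})$.

*Theorem 1:* Let (1) and (3) hold. Let $u\in\mathcal D$; in particular, $u$ can be any continuity point of $f$ with $f(u)>0$. If $m$ has smoothness $s$ at $\lambda u$, then

$$\hat m(u)-m(\lambda u)=O_P\left(h^s+\frac1{\sqrt{nh}}+\varepsilon_p+\sqrt{\frac pn}+\delta_n\right). \tag{5}$$

Consequently, $\hat m(u)\to m(\lambda u)$ in probability. The bound is uniform over every compact family whose members satisfy (2) at $\lambda u$ with a common $H$.

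*Proof:* By Lemma 6 in the Appendix and $\bar U-\nu=O_P(n^{-1/2})$,

$$\hat\lambda(u-\bar U)-(\lambda u-EV_t)=O_P\big(\sqrt{p/n}+\varepsilon_p+\delta_n\big).$$

Since $\lambda u$ is accessible, Lemma 7 gives (5). ∎

The algorithm also recovers $m$ at points not of the form $\lambda u$. This matters, for instance, when $\lambda=0$.

*Theorem 2:* Let (1) and (3) hold. If $x=EV_t+v$ is accessible and $m$ has smoothness $s$ at $x$, then

$$\hat\mu(v)-m(x)=O_P\big(h^s+(nh)^{-1/2}+\varepsilon_p+\delta_n\big).$$

*Proof:* Apply Lemma 7 with $v_n=v$. ∎

### C. Convergence rate

*Corollary 1:* Under the assumptions of Theorem 1, let $\varepsilon_q=O(q^{-\gamma})$ with $\gamma>0$. Take $h=n^{-1/(2s+1)}$ and $p=\lceil n^{1/(2\gamma+1)}\rceil$. Then

$$\hat m(u)-m(\lambda u)=O_P\big(n^{-\beta/(2\beta+1)}\big),\qquad\beta=\min(s,\gamma). \tag{6}$$

For a stable state-space subsystem of any unknown order, one can take $\gamma=s$, and the rate is $n^{-s/(2s+1)}$.

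*Proof:* We have $\theta(x)\le qx^2+x\varepsilon_q$. The choice $q=\lceil x^{-1/(\gamma+1)}\rceil$ gives $\theta(x)=O(x^{(2\gamma+1)/(\gamma+1)})$. Hence

$$\delta_n=O\big(L^3n^{-(2\gamma+1)/(4\gamma+4)}\big)=o\big(n^{-\gamma/(2\gamma+1)}\big),$$

because $(2\gamma+1)^2>4\gamma(\gamma+1)$. Now use (5). For a stable state-space subsystem, $\varepsilon_q$ decays exponentially. ∎

### D. Lower bound

Fix $f$ and $u\in\mathcal D$. Let $\mathcal C(s,\gamma)$ consist of the systems with $k_1=1$, $\varepsilon_q\le q^{-\gamma}$ for all $q\ge1$, $|m(0)|\le1$, and $1/2\le m'\le2$ almost everywhere, which satisfy (2) at $\lambda u$ with $H=2$.

All these systems satisfy (1). The tail bound gives compactness in $\ell^1$, and the Arzelà–Ascoli theorem gives compactness of the characteristics. Condition (2) passes to limits, since its polynomials are bounded. Thus $\mathcal C(s,\gamma)$ is a compact family, and (6) holds uniformly over it.

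*Theorem 3:* Let the noise be Gaussian with $\sigma_Z>0$, and let $u\in\mathcal D$, $u\ne\nu$. There is $c>0$ such that, for all large $n$ and every estimate $\bar m$, even one that uses $f$,

$$\sup_{\mathcal C(s,\gamma)}P\big\{|\bar m-m(\lambda u)|\ge cn^{-\beta/(2\beta+1)}\big\}\ge c .$$

*Proof:* If two distributions have Kullback–Leibler divergence at most $B$, the two error probabilities of any test between them sum to at least $e^{-B}/2$, see [18, Ch. 2]. We compare the system $m(v)=v$, $k=(1,0,0,\dots)$ with two alternatives. We reveal all past inputs, which cannot decrease the divergence.

First, keep $k$ and take $m(v)=v+h^s\varphi((v-u)/h)$ with $h=n^{-1/(2s+1)}$. Here $\varphi$ is smooth, supported in $[-1,1]$, nonzero at $0$, and scaled so that the system is in $\mathcal C(s,\gamma)$. Since $f$ is bounded near $u$, the divergence is $O(nh^{2s+1})=O(1)$. The targets differ by $|\varphi(0)|h^s$.

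Second, let $q=\lceil n^{1/(2\gamma+1)}\rceil$ and $b=(2q)^{-\gamma}$. Change $k_j$ to $b/q$ for $q<j\le2q$, and take $m(v)=v-\nu b$. This system is in $\mathcal C(s,\gamma)$ for large $n$. Its output differs from the original one by $(b/q)\sum_{q<j\le2q}(U_{t-j}-\nu)$. The divergence is thus $n\sigma_U^2b^2/(2q\sigma_Z^2)=O(1)$. The targets differ by $b|u-\nu|$, which is of order $n^{-\gamma/(2\gamma+1)}$. ∎

## IV. EXAMPLE

In the example of [9], $k_j=2^{1-j}$, the input is uniform on $[-2,2]$, and $m$ is a saturated sine with a Lipschitz derivative. Corollary 1 recovers $m(2u)$ at the rate $n^{-2/5}$ for every $|u|<2$.

Now keep $m$ and $f$, and let $k_j=j^{-1-\gamma}$. The rate remains $n^{-2/5}$ for $\gamma\ge2$. It becomes $n^{-1/3}$ for $\gamma=1$ and $n^{-1/4}$ for $\gamma=1/2$. By Theorem 3, no estimate does better uniformly over the corresponding classes $\mathcal C(2,\gamma)$ when $u\ne0$.

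## V. FINAL REMARKS

Under (1), unknown dynamics and an unknown input density cost nothing in the rate when $\gamma\ge s$. For longer memory, the difficulty lies in the gain $\lambda$.

Some questions remain. At $u=\nu$ the gain drops out of the centered problem, and we have not determined the optimal rate there for $\gamma<s$. Optimal tuning uses $s$ and $\gamma$, although consistency does not. The thresholds and the splitting of the record were chosen to make the proofs simple, and we make no claim about performance on short records.

## VI. APPENDIX

To prove uniformity, we let the system depend on $n$ and converge, within a compact family, to a *limit system*. This suffices, since a failure of uniformity would persist along a convergent subsequence. Positive constants $C,c$ do not depend on $n$, lags, or angles. "With high probability" means with probability tending to one.

### A. Preliminaries

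We use the Hoeffding, Bernstein, and Efron–Stein inequalities, [19]. We also use [20, Theorem 2.1]: for square-integrable martingale differences $D_i$ with filtration $\mathcal G_i$, and $x,y>0$,

$$P\Big\{\Big|\sum D_i\Big|\ge x,\ \sum\big(D_i^2+E\{D_i^2|\mathcal G_{i-1}\}\big)\le y\Big\}\le2e^{-x^2/(2y)}. \tag{7}$$

Let $\tilde m(v)=E\arctan(m(v)+Z_t)$. This function is bounded and Lipschitz. Wherever $m'$ exists, $\tilde m'$ is a positive multiple of it.

For a finite set $I$ of lags, let $X=(U_{t-j})_{j\in I}$, $V^I=\sum_{j\in I}k_jU_{t-j}$, and

$$G_l^I(x)=E\{\tilde m(x+V_t-V^I)\,w^I_{l,t}\}.$$

These functions are bounded by $\pi/2$ and have Lipschitz constant $\alpha_m$. By independence, $E\{\tilde Y_tw^I_{l,t}|X\}=G_l^I(V^I)$. If $r\in I$, Fubini's theorem also gives

$$(G^I_l)'(V^I)=E\{\tilde m'(V_t)w^I_{l,t}|X\}\quad\text{a.s.}$$

The $w^I_{l,t}$ are indicators of a $\pi$-system generating the $\sigma$-field of the remaining past inputs. Hence, if $r\in I$, then on any event determined by $X$,

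$$(G_l^I)'(V^I)=0\text{ a.s. for all }l\quad\Longrightarrow\quad m'(V_t)=0\text{ a.s.} \tag{8}$$

*Lemma 1:* Let $g_t$ be a time-invariant function, bounded by one, of at most $L+2$ of the variables $U_{t-1},\dots,U_{t-N}$. Let $\xi_t$ be $g_t$ or $\tilde Y_tg_t$. There are events $\Omega_n$ of high probability, determined by the inputs up to time $2N$ and not depending on $g$, such that

$$P\big(\{|\langle\xi\rangle-E\xi_t|>C\tau_n\}\cap\Omega_n\big)\le n^{-5}.$$

*Proof:* Let $\mathcal G_i=\sigma(U_t,Z_t:t\le i)$. Since the remote past is trivial, $N(\langle\xi\rangle-E\xi_t)$ is the sum of its martingale differences $D_i$, $i\le2N$.

Replace $(U_i,Z_i)$ by an independent copy. This alters $g_t$ or $Z_t$ in at most $L+3$ summands, and in none if $i\le0$. Other summands change only through $V_t$. Therefore

$$|D_i|\le B_i:=\pi(L+3)1\{i\ge1\}+\alpha_m\big(|U_i-\nu|+\sigma_U\big)\sum_{N<t\le2N}|k_{t-i}|,$$

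where $k_j=0$ for $j\le0$. As $\sum_i(\sum_t|k_{t-i}|)^2\le N\|k\|_1^2$, we have $\sum EB_i^2\le CnL^2$. By Markov's inequality, $\Omega_n=\{\sum(B_i^2+EB_i^2)\le nL^3\}$ has high probability. Apply (7) to finite sums, with $x=4\sqrt nL^2$ and $y=nL^3$, and pass to the limit. ∎

### B. Impulse response

Let $X$ have density $f(x_1)f(x_2)$, and let $\Pi_\phi$ be conditional expectation given the strip containing $X$. Define $A_{ij}$ like $\hat A_{ij}$, with $E$ and $\Pi_\phi$ in place of $\langle\cdot\rangle$ and $\hat\Pi_\phi$.

*Lemma 2:* $\displaystyle\max_{i<j\le p}\max_{\phi\in\Phi}|\hat A_{ij}(\phi)-A_{ij}(\phi)|=O_P(\tau_n)$.

*Proof:* There are at most $n^3$ choices of $(i,j,\phi,l)$. The auxiliary inputs are independent of everything up to time $2N$. Conditionally on them, Lemma 1 replaces all the averages by expectations, with error $C\tau_n$.

It remains to bound $\sum_qP_qy_q(\hat b_q-b_q)$. Here $P_q$ is the probability of strip $q$, $y_q$ is the conditional mean of $\tilde Y_tw_{l,t}^{\{i,j\}}$ on it, and $\hat b_q,b_q$ are the values of $\hat\Pi_\phi\chi_l,\Pi_\phi\chi_l$ on it. Let $\hat P_q$ be the fraction of auxiliary pairs in the strip.

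The sum $\sum_q\hat P_qy_q(\hat b_q-b_q)$ is an average of $N$ bounded, centered, independent variables. By Hoeffding's inequality, its modulus is at most $C\sqrt{L/n}$. By Bernstein's inequality,

$$|\hat P_q-P_q|+\hat P_q|\hat b_q-b_q|\le C\big(\sqrt{P_qL/n}+L/n\big).$$

Each of these bounds fails with probability at most $n^{-5}$, so all hold with high probability.

The last bound implies $|\hat P_q-P_q||\hat b_q-b_q|\le CL/n$. Indeed, $\hat P_q\ge P_q/2$ if $P_q$ exceeds a large multiple of $L/n$, and otherwise we use $|\hat b_q-b_q|\le1$. Summing over strips gives $CML/n=O(\tau_n)$. ∎

Put $\phi_{rj}=\arctan k_j$, and $\phi_{ij}=\pi/2$ for $i<r$.

*Lemma 3:* For large $n$, all $\phi\in(-\pi/2,\pi/2]$, and all lags as indicated,

$$A_{ij}(\phi)\le C|\sin(\phi-\phi_{ij})|+C/M\qquad(i\le r,\ j>i),$$

$$A_{rj}(\phi)\ge c|\sin(\phi-\phi_{rj})|-C/M\qquad(j>r).$$

*Proof:* Write $(k_i,k_j)=\varrho\,e(\phi_{ij})$ and $G(x)=G_l^{\{i,j\}}(\varrho x)$. Let $W=e(\phi)\cdot X$, $T=e(\phi+\pi/2)\cdot X$, and $\eta=\phi_{ij}-\phi$. The regression of $\tilde Y_tw_{l,t}^{\{i,j\}}$ on $X=(U_{t-i},U_{t-j})$ is

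$$G(W\cos\eta+T\sin\eta)=G(W\cos\eta)+Q(W,T)\sin\eta,$$

where

$$Q(y,z)=\frac{G(y\cos\eta+z\sin\eta)-G(y\cos\eta)}{\sin\eta},\qquad|Q(y,z)|\le C|z|.$$

On $[y-1,y+1]$, the derivative of $\arctan$ is at least $1/(3+3y^2)$. Since $G$ is bounded and Lipschitz, the oscillation of $y\mapsto G(y\cos\eta)$ over the strip containing $X$ is at most $C(1+W^2)/M$. As $\chi_l-\Pi_\phi\chi_l$ has zero mean on each strip and $EW^2\le C$,

$$A_{ij}(\phi)=|\sin\eta|\max_{l\le L}|B_l|+O(1/M),\qquad B_l=E\{Q(W,T)(\chi_l-\Pi_\phi\chi_l)(X)\}.$$

The upper bound follows.

Suppose that the lower bound fails. Then, along a subsequence, there are $j_n>r$ and $\phi_n\ne\phi_{rj_n}$ for which $B_l\to0$ for every $l$. We mark the corresponding objects by the subscript $n$ and leave their limits unmarked.

We may assume that $\phi_n\to\phi$, $\eta_n\to\eta$, and that $j_n$ is a constant $j$ or tends to infinity. Let $I=\{r,j\}$ in the first case and $I=\{r\}$ in the second, in which $k_{j_n}\to0$. Then $G_n$ converges locally uniformly to $G(x)=G_l^I(\varrho x)$, computed for the limit system, with $\varrho\ge1$. Moreover, $|\eta|<\pi$, since the $k_j$ are bounded. We now find the limit of $B_l$.

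If $\eta\ne0$, then $Q_n$ converges pointwise to the function $Q$ defined above. If $\eta=0$, then

$$Q_n(y,z)=\frac z{\cos\eta_n}\,\frac\partial{\partial y}\int_0^1G_n(y\cos\eta_n+\vartheta z\sin\eta_n)\,d\vartheta,$$

which tends to $Q(y,z)=zG'(y)$ in the sense of distributions. In both cases, the bound $|Q_n|\le C|z|$ and approximation by smooth functions give

$$\iint Q_n\Xi\to\iint Q\,\Xi\quad\text{whenever}\quad\iint|z||\Xi(y,z)|\,dy\,dz<\infty. \tag{9}$$

In both cases, $\partial Q/\partial z=G'(y\cos\eta+z\sin\eta)$ almost everywhere.

Let $b(y)=E\{\chi_l(X)|W=y\}\in[0,1]$, for the limit angle. Define

$$\Xi_n(y,z)=(\chi_l(x)-b(y))f(x_1)f(x_2),\qquad x=ye(\phi_n)+ze(\phi_n+\pi/2),$$

and define $\Xi$ likewise with $\phi$. Rotations act continuously on $L^1((1+|x|)dx)$. Hence $\iint(1+|z|)|\Xi_n-\Xi|\to0$, and the law of $W_n$ tends to that of $W$ in total variation. Since $\int\Xi\,dz=0$,

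$$E|\Pi_{\phi_n}(\chi_l-b(W_n))|\le\int\Big|\int\Xi_n\,dz\Big|dy\to0 .$$

Also $E|\Pi_{\phi_n}b(W_n)-b(W_n)|\to0$. For continuous $b$ with compact support, this holds because its oscillation over strips vanishes uniformly. The general case follows by approximation in $L^1$, using convergence in total variation and the fact that $\Pi_{\phi_n}$ is a contraction.

Thus the bounded variables $\Pi_{\phi_n}\chi_l-b(W_n)$ tend to zero in $L^2$. By the Cauchy–Schwarz inequality and (9),

$$0=\lim B_l=\iint Q\,\Xi=E\big\{(Q(W,T)-E\{Q(W,T)|W\})\chi_l(X)\big\}.$$

Every vector $a$ is listed with every rational quadrant. Hence, for every $l$, $Q(W,T)$ is almost surely a function of $W$. The derivative of a Lipschitz function vanishes almost everywhere on each level set. Applied to $z\mapsto Q(y,z)$, this gives $G'(W\cos\eta+T\sin\eta)=0$ almost surely, that is, $(G_l^I)'(V^I)=0$. By (8), the limit system violates (1), a contradiction. ∎

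*Lemma 4:* We have $\max_{j\le p}|\tilde k_j-k_j|=O_P(\tau_n)$. With high probability, $\hat r=r$ and

$$\|\hat k\|_1\le2\|k\|_1,\qquad\|\hat k-k\|_2\le2\delta_n+\varepsilon_p. \tag{10}$$

*Proof:* By Lemmas 2 and 3, $\hat A_{i,i+1}(\pi/2)$ is $O_P(\tau_n)$ for $i<r$. For $i=r$ it is bounded away from zero with high probability. This identifies $r$.

Comparing $\hat\phi_j$ with the grid point nearest to $\phi_{rj}$, the same lemmas give $\max_j|\sin(\hat\phi_j-\phi_{rj})|=O_P(\tau_n)$. The angles $\phi_{rj}$ stay away from $\pm\pi/2$, so the first claim follows.

With high probability, all the errors are at most $L\tau_n/2$. Then $|\hat k_j-k_j|\le\min(|k_j|,3L\tau_n/2)$ for $j\le p$, which yields (10). ∎

### C. Gain

*Lemma 5:* Fix $l$. Let $F$ be a nonrandom function supported in $J_l$, bounded by one, with Lipschitz constant $\Lambda$. Outside an event of probability at most $n^{-3}$, the inequality $\hat f\ge1/l$ on $J_l$ implies

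$$\Big|\int Ff/\hat f-\int F\Big|\le C(\Lambda+L)/\sqrt n,$$

where $C$ depends on $l$ but not on $F$. If $f\ge2/l$ in a neighborhood of $J_l$, then $\hat f\ge1/l$ on $J_l$ with high probability.

*Proof:* Let $P_q,\hat P_q$ be the true and empirical probabilities of the $O(M)$ bins meeting $J_l$. By Bernstein's inequality, outside an event of probability $n^{-4}$, all of them satisfy $|\hat P_q-P_q|\le C(\sqrt{P_qL/n}+L/n)$. This proves the last claim.

It also shows that we need only consider the case in which all $P_q\ge1/(2lM)$. Then $x_q=\hat P_q/P_q-1$ satisfies $x_q^2\le CL/\sqrt n$. Let $F_q$ be the Lebesgue average of $F$ over bin $q$. We get

$$\int\frac{Ff}{\hat f}=\frac1M\sum_q\frac{F_q+O(\Lambda/M)}{1+x_q}=\int F-\sum_q\frac{F_q}{MP_q}(\hat P_q-P_q)+O\Big(\frac{\Lambda+L}{\sqrt n}\Big).$$

The last sum is a centered average of independent variables bounded by $2l$. Hoeffding's inequality completes the proof. ∎

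*Lemma 6:* $\hat\lambda-\lambda=O_P\big(\sqrt{p/n}+\varepsilon_p+\delta_n\big)$.

*Proof:* By Lemma 4, we may replace $\hat r$ by $r$ in Step 2. Write $G_l=G_l^{\{r\}}$ and

$$d_l=-\int G_lK_l'=\int G_l'K_l .$$

For fixed $l$, on the event that $\hat f\ge1/l$ on $J_l$, Lemmas 1 and 5 give $\hat d_l-d_l=O_P(\tau_n)$.

For the limit system, $d_l\ne0$ for some test with $J_l\subset\mathcal D$. Otherwise, Lebesgue's differentiation theorem would give $G_l'=0$ almost everywhere in $\mathcal D$ for all $l$, contrary to (8) and (1). This test recurs infinitely often. Hence there is $l_0$ with $|d_{l_0}|>2/l_0$ for large $n$ and with $f\ge2/l_0$ near $J_{l_0}$. Consequently, $\hat l\le l_0$ with high probability, and

$$\frac1{\hat\kappa\hat d_{\hat l}}=O_P(1),\qquad\frac{\kappa d_{\hat l}}{\hat\kappa\hat d_{\hat l}}=1+O_P(\tau_n). \tag{11}$$

It now suffices to study (4) for each fixed $l\le l_0$. We condition on auxiliary inputs for which $\hat f\ge1/l$ on $J_l$, and take $L\ge\max(l,r)$. Put

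$$\psi_t=\arctan U_t-E\arctan U_t,\qquad R_j=E\xi_t\psi_{t-j},\qquad\Psi_t=\sum_{L<j\le p}\psi_{t-j}.$$

Unmarked sums and maxima over $j$ below refer to $L<j\le p$. Lemma 1 gives $\max_j|\hat R_j-R_j|=O_P(\tau_n)$.

*Variance of the sum.* Replace $(U_i,Z_i)$ by an independent copy, and mark the resulting variables with a star. Then

$$|\xi_t-\xi_t^*|\le b_{t-i}(1+|U_i-U_i^*|),\qquad b_q=C\big(|k_q|+1\{0\le q\le\max(l,r)\}\big),$$

and $\|b\|_1\le C$. By the Efron–Stein inequality, for every set $B$ of times in $(N,2N]$,

$$\operatorname{var}\sum_{t\in B}\xi_t\le C\sum_i\Big(\sum_{t\in B}b_{t-i}\Big)^2\le C|B|. \tag{12}$$

Let $\Sigma=\sum_{N<t\le2N}(\xi_t-E\xi_t)\Psi_t$. With $t$ in the same range,

$$\Sigma-\Sigma^*=\sum_t(\xi_t-\xi_t^*)\Psi_t+(\psi_i-\psi_i^*)\sum_{t:\,L<t-i\le p}(\xi_t^*-E\xi_t).$$

Apart from at most one bounded term, $\Psi_t$ is independent of $(U_i,U_i^*)$, and $E\Psi_t^2\le Cp$. Hence the first part has $L^2$ norm at most $C\sqrt p\sum_tb_{t-i}$. By (12), the second has norm at most $C\sqrt p$, and it vanishes unless $1\le i\le2N$. The Efron–Stein inequality gives $\operatorname{var}\Sigma\le Cnp$. Moreover,

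$$\sum_j\hat R_j=\Sigma/N-(\langle\xi\rangle-E\xi_t)\langle\Psi\rangle,$$

and the last product is $O_P(n^{-1/2})\,O_P(\sqrt p)$. Therefore $\sum_j(\hat R_j-R_j)=O_P(\sqrt{p/n})$.

*Removing the density.* We have $R_j=\int F_jK_lf/\hat f$, where

$$F_j(x)=E\{\tilde m(x+\zeta_t)\,w^{\{r\}}_{l,t}\,\psi_{t-j}\}.$$

This expectation vanishes if $k_jU_{t-j}$ is deleted from $\zeta_t$. Hence $|F_j|\le C|k_j|$, and $\sum_jF_j$ is bounded. Each $F_j$ has Lipschitz constant at most $C$. Their sum has Lipschitz constant at most $\alpha_mE|\Psi_t|\le C\sqrt p$. With $\bar R_j=\int F_jK_l$, Lemma 5 and the preceding bounds give

$$\max_j|\hat R_j-\bar R_j|=O_P(\tau_n),\qquad\sum_j(\hat R_j-\bar R_j)=O_P\big(\sqrt{p/n}+\tau_n\big). \tag{13}$$

*Bias.* The function $\Gamma(z)=\int\tilde m(x+z)K_l(x)\,dx$ has a bounded second derivative. We have

$$\bar R_j=E\{\Gamma(\zeta_t)w^{\{r\}}_{l,t}\psi_{t-j}\},\qquad d_l=E\{\Gamma'(\zeta_t)w^{\{r\}}_{l,t}\}.$$

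Expanding $\Gamma$ at $\zeta_t-k_jU_{t-j}$ and using independence, we obtain

$$\bar R_j=\kappa k_jE\{\Gamma'(\zeta_t-k_jU_{t-j})w^{\{r\}}_{l,t}\}+O(k_j^2)=\kappa d_lk_j+O(k_j^2). \tag{14}$$

*Conclusion.* The sum over the random set $S^c$ equals the sum over $L<j\le p$ less at most $|S|$ terms. Thus (11), (13), (14), and Lemma 4 yield

$$|\hat\lambda-\lambda|\le\varepsilon_p+O_P(1)\Big(\sqrt{p/n}+|S|\tau_n+\sum_{j\in S^c}k_j^2\Big).$$

With high probability, $|k_j|\ge n^{-1/4}/2$ for all $j\in S$ exceeding $L$, and $|k_j|\le2n^{-1/4}$ for all $j\in S^c$. Then

$$|S|\le L+4\sqrt n\,\theta(n^{-1/4}),\qquad\sum_{j\in S^c}k_j^2\le4\theta(n^{-1/4}).$$

The last two terms in the bound are therefore $O(\delta_n)$. ∎

### D. Local fit

Let $\mathcal H=\sigma(U_t,Z_t:t\le4N)$. Everything computed in Steps 1 and 2 is $\mathcal H$-measurable. If the system varies with $n$, the point $x$ below may vary too, provided that it tends to a point accessible for the limit system.

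*Lemma 7:* Let $x$ be accessible, let (2) hold at $x$, and put $v=x-EV_t$. Let $v_n$ be $\mathcal H$-measurable with $v_n-v=O_P(\rho_n)$, where $\rho_n\to0$. Then

$$\hat\mu(v_n)-m(x)=O_P\big(h^s+(nh)^{-1/2}+\varepsilon_p+\delta_n+\rho_n\big).$$

*Proof:* We work on the event in $\mathcal H$ on which $\hat r=r$ and (10) holds. Sums over $t$ refer to $5N<t\le6N$. Put $T_t=\hat V_t-v_n$. Then $V_t=x+T_t+\Delta_t$, where

$$\Delta_t=\sum_{j>r}(k_j-\hat k_j)(U_{t-j}-\nu)+(\bar U-\nu)\sum_j\hat k_j+v_n-v .$$

In the first sum, the terms with $t-j>4N$ contribute at most $\sigma_U\|\hat k-k\|_2$ to $E\{|\Delta_t|\,|\mathcal H\}$. The other terms have $j>p$, and their sum has mean absolute value at most $\sigma_U\varepsilon_p$. Hence

$$\frac1N\sum_tE\{|\Delta_t|\,|\mathcal H\}=O_P(\varepsilon_p+\delta_n+\rho_n). \tag{15}$$

Let $\bar f=E\hat f$, and define

$$\omega_t=\frac{1\{|T_t|\le h\}}{1+\bar f(U_{t-r})}.$$

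The empirical distribution function has uniform error $O_P(n^{-1/2})$, so $\sup|\hat f-\bar f|=O_P(1)$. The weights in Step 3 therefore agree with $\omega_t$, from above and below, up to a common factor $O_P(1)$.

Let $\mathcal F_t$ be generated by $\mathcal H$ and the inputs before time $t-r$. Both $\zeta_t$ and $\Delta_t$ are $\mathcal F_t$-measurable, $U_{t-r}$ is independent of $\mathcal F_t$, and

$$T_t=U_{t-r}-(x-\zeta_t+\Delta_t).$$

The integral of $f/(1+\bar f)$ over a bin is at most its width $1/M\le h$. Thus $E\{\omega_t|\mathcal F_t\}\le4h$. With (15), this gives

$$\frac1{Nh}\sum_t\omega_t=O_P(1),\qquad\frac1{Nh}\sum_t\omega_t|\Delta_t|=O_P(\varepsilon_p+\delta_n+\rho_n). \tag{16}$$

We next bound the design matrix from below. By accessibility, there is a bounded open interval $J$ with closure in $\mathcal D$ such that $P\{x-\zeta_t\in J\}>0$ for the limit system and the limit point. Choose $\eta>0$ so that the closed $3\eta$-neighborhood of $J$ is in $\mathcal D$. Apply the ergodic theorem to the limit system, and use (15) and the convergence of $k$ in $\ell^1$. With high probability, at least $cN$ of the points $x-\zeta_t+\Delta_t$ lie within $\eta$ of $J$.

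For such $t$, large $n$, and any fixed interval $I\subset[-1,1]$ of positive length,

$$E\{\omega_t1\{T_t/h\in I\}|\mathcal F_t\}\ge ch .$$

The variables $\omega_t1\{T_t/h\in I\}$, less their conditional means, are martingale differences with variances at most $4h$. Since $Nh\to\infty$, with high probability

$$\sum_t\omega_t1\{T_t/h\in I\}\ge cNh. \tag{17}$$

Take $\lceil s\rceil$ disjoint closed intervals $I$. By Lagrange's interpolation formula, a polynomial of degree less than $s$ with a unit coefficient vector has modulus at least $c$ throughout one of them. By (17), the inverse of the weighted design matrix, in the basis of powers of $T_t/h$, has norm $O_P(1/(Nh))$.

Consequently, with high probability, $\hat\mu(v_n)=\sum_tc_tY_t$, where $|c_t|\le O_P(1)\,\omega_t/(Nh)$ for all $t$. These weights satisfy $\sum_tc_tP(T_t)=P(0)$ for every polynomial $P$ of degree less than $s$. For the polynomial in (2), $P(0)=m(x)$, and so

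$$|\hat\mu(v_n)-m(x)|\le Hh^s\sum_t|c_t|+\alpha_m\sum_t|c_t\Delta_t|+\Big|\sum_tc_tZ_t\Big|.$$

The first two terms are bounded by (16). The disturbances in the third are independent of all the $c_t$. Its conditional second moment is thus $\sigma_Z^2\sum_tc_t^2=O_P(1/(nh))$. ∎
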